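# A SHORT PROOF OF GLOBAL CONVERGENCE FOR SMOOTHED BELLMAN RESIDUAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem bounds the mean squared $Q^*$-error of `Off-GLADIUS`, a descent–ascent method for offline reinforcement learning, by $O((c_2+T)^{-\alpha})+O(1/N)+O(1/T)$. Its proof imports an optimization theorem and a stability theorem, and then localizes around $Q^*$ by compactness. We replace all of this with three short lemmas. Jensen's inequality, applied to one convex function, shows that the Bellman residual controls the value error globally. A single recursion on the population objective then handles optimization and sampling error together. The proof uses only classical inequalities and gives the exponent $2\alpha$ in place of $\alpha$. We also spell out the hypotheses that the original statement includes by reference, and show by two examples that it is false without them.

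## 1 INTRODUCTION

Offline reinforcement learning (RL) estimates optimal behavior from a fixed log of transitions. Bellman Residual Minimization (BRM) does so by fitting the Bellman equation in mean square (Antos et al., 2008; Dai et al., 2018). A guarantee for BRM has two halves. The algorithm must make the population residual small, and a small residual must force a small value error.

Anonymous (2027), cited below as [S], gives such a guarantee for `Off-GLADIUS` [S, Theorems 5.4 and A.7]. The first half is imported from Yang et al. (2020) and Kang and Jang (2025): one optimizes the empirical objective and then transfers the result to the population. The second half passes through support closure, exact identification, a compactness modulus, a local linearization, and a split into good and bad events. This raises a question:

*Can the theorem be proved without locating an empirical optimum, and without first entering a neighborhood of $Q^*$?*

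We show that it can. Our contributions are the following.

- We prove a residual-to-error inequality for every bounded $Q$, with an explicit constant (Lemma A.1). It replaces the whole second half.
- We prove the first half directly, treating the dataset as a small bias in the population gradient (Lemmas A.2 and A.3). No stability analysis, quadratic growth, or uniqueness of minimizers is needed. The potential function is due to Kang and Jang (2025).
- We clarify the scope of the theorem. Its formal version refers, through [S, Lemma A.1], to the Polyak–Łojasiewicz (PL) regime of the two imported results. We prove it throughout that regime. Read as a consequence of the three numbered assumptions of [S] alone, it is false (Section 6).

Sections 2–4 fix the setting, objective and algorithm. Section 5 states the theorem and Section 6 gives the counterexamples. Appendix A contains the complete proofs, and Appendix B discusses related work.

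## 2 Problem Settings

### 2.1 Setup

**Markov Decision Process.** Consider an MDP $(\mathcal S,\mathcal A,P,\nu_0,\gamma,r)$ with measurable state space, finitely many actions, bounded reward and $\gamma\in(0,1)$. If $d_j^\pi$ is the law of $(s_j,a_j)$ under a policy $\pi$, put
$$d^\pi=(1-\gamma)\sum_{j\ge0}\gamma^jd_j^\pi,\qquad \|u\|_{2,\pi}^2=\mathbb E_{d^\pi}[u^2].$$

**Policy and Value Functions.** As in [S], the entropy temperature is 1. For bounded $Q$ define
$$V^Q(s)=\log\sum_a e^{Q(s,a)},\qquad \mathcal TQ=r+\gamma PV^Q,\qquad b_Q=\mathcal TQ-Q,$$
where $PV(s,a)=\mathbb E[V(s')\mid s,a]$. The soft-optimal function satisfies $\mathcal TQ^*=Q^*$, and $\pi^*(a\mid s)=\exp(Q^*(s,a)-V^{Q^*}(s))$.

### 2.2 Offline Reinforcement Learning

The data are $N$ independent transitions $z=(s,a,s')$ with their rewards, where $(s,a)\sim d^{\pi_b}$ for a behavior policy $\pi_b$ and $s'\sim P(\cdot\mid s,a)$. This is the sampling model behind the $O(1/N)$ bound that [S] imports. An estimate $\widehat Q$ is judged by $\mathbb E\|\widehat Q-Q^*\|_{2,\pi^*}^2$.

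## 3 Bellman Residual Minimization (BRM)

Parameterize $Q_\theta$ and an auxiliary function $\xi_w$. Write $V_\theta=V^{Q_\theta}$ and $x=(\theta,w)\in\mathbb R^d$. The debiased loss is
$$f(x;z)=\big(r(s,a)+\gamma V_\theta(s')-Q_\theta(s,a)\big)^2-\gamma^2\big(V_\theta(s')-\xi_w(s,a)\big)^2 .$$
Let $F_N$ be its average over the data and $F$ its expectation. Given $(s,a)$, each of the two terms contributes the variance $\gamma^2\operatorname{Var}(V_\theta(s')\mid s,a)$. These contributions cancel, so
$$F=R-H,\qquad R(\theta)=\|b_{Q_\theta}\|_{2,\pi_b}^2,\qquad H(\theta,w)=\gamma^2\|PV_\theta-\xi_w\|_{2,\pi_b}^2. \tag{1}$$
Here $R$ is the residual risk and $H$ is the error of the auxiliary regression.

## 4 ALGORITHM

Let $\tau_t=c_1/(c_2+t)$ with $c_1>0$ and $c_2\ge1$. Write $f_Z$ for the average of $f$ over a mini-batch $Z$, drawn uniformly from the data and afresh for each update. Iteration $t$ of `Off-GLADIUS` [S, Algorithm 1] takes $x_t$ to $x_{t+1}$ as follows.

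1. **Ascent.** Repeat $K$ times: $\;w\leftarrow w+\gamma^{-2}\tau_t\nabla_wf_Z(\theta,w)$.
2. **Descent.** $\;\theta\leftarrow\theta-\tau_t\nabla_\theta f_Z(\theta,w)$.

The output after $T$ iterations is $\hat\theta_T=\theta_{T+1}$. The factor $\gamma^{-2}$ appears because [S] descends the regression loss $(V_\theta-\xi_w)^2$ without its weight $\gamma^2$. Ascent therefore runs $\kappa:=K/\gamma^2$ times as fast as descent.

## 5 THEORETICAL ANALYSIS

**Assumption 5.1 (Realizability).** $Q_{\theta^\star}=Q^*$ for some $\theta^\star$.

**Assumption 5.2 (Single-policy concentrability).** $d^{\pi^*}\le C_\Pi\,d^{\pi_b}$.

**Assumption 5.3 (Regularity).** All iterates, including the inner ones, lie in a fixed compact convex set $\Omega=B_Q\times B_\xi$ with nonempty interior, and $\theta^\star\in B_Q$. At the state–action pairs where $f$ evaluates them, $Q_\theta$ and $\xi_w$ are $C^2$ in the parameters, with values and first two derivatives uniformly bounded on $\Omega$. Moreover, $|\nabla_\theta Q_\theta(s,a)|\le B$ for all $(s,a)$ and all $\theta\in B_Q$.

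These are Assumptions 5.1, 5.2 and 5.3(i) of [S], with constants uniform over datasets as in [S, Remark 1]. They make $f(\cdot\,;z)$, $R$ and $H$ twice continuously differentiable, with uniformly bounded derivatives. Since $|\nabla_\theta V_\theta|\le B$, Cauchy–Schwarz gives
$$|\nabla_\theta H|^2\le2\ell H\quad\text{on }\Omega \tag{2}$$
with $\ell=2\gamma^2B^2$. From now on, $\ell$ is the smallest constant for which (2) holds.

The remaining hypotheses enter [S] through its Lemma A.1 and Remark 1, and the exponent $\alpha$ is defined in terms of them. The regime invoked there includes the following conditions.

- **(R1)** $F_N$ is $L$-smooth and $\rho$-strongly concave in $w$, and $\Phi_N=\max_{w\in B_\xi}F_N$ satisfies $|\nabla\Phi_N|^2\ge2\mu(\Phi_N-\min\Phi_N)$. The constants depend on neither $N$ nor the data.
- **(R2)** The profile of the population objective is the residual risk: $\max_{w\in B_\xi}F=R$.
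- **(R3)** Ascent is faster than descent. Yang et al. (2020, Theorem 3.3) use the ratio $18(L/\rho)^2$, and the revised version of Kang and Jang (2025) uses the smaller ratio $1+(L/\rho)^2$. With the equal step sizes of [S], the latter reads $\kappa\ge1+(L/\rho)^2$.

We need only the following consequence of these conditions.

**Assumption 5.4 (PL regime).** There are $\mu,\rho>0$ with $\kappa\rho>\ell$ such that, on $\Omega$,
$$|\nabla R|^2\ge2\mu R,\qquad|\nabla_wH|^2\ge2\rho H. \tag{3}$$

Lemma A.5 derives Assumption 5.4 from (R1)–(R3), with the same $\mu$ and $\rho$. Lemma A.6 derives (3) directly from the Jacobian condition [S, Assumption 5.3(ii)] when that condition is imposed on all evaluation points jointly. Imposed on mini-batches only, it does not suffice (Section 6.2).

**Theorem 5.5 ($Q^*$-estimation bound, informal).** *Under Assumptions 5.1–5.3 and (R1)–(R3),*
$$\mathbb E\|Q_{\hat\theta_T}-Q^*\|_{2,\pi^*}^2=O\big((c_2+T)^{-2\alpha}\big)+O(1/N),$$
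*where $\alpha=\min\{\frac12,\frac3{16}c_1\min(\mu,\rho)\}$ is the exponent of [S] and the hidden constants do not depend on $N$ or $T$.*

This implies the rate in [S]. The formal version is Theorem A.4.

**Sketch of Proof.**

*(I) From residual to value error.* The function $g(y)=\max\{e^y-1,-y\}$ is convex both in $y$ and in $e^y$. Jensen's inequality therefore carries it through both the transition and the log-sum-exp. As a result, $\mathcal T$ shrinks $\|g(Q-Q^*)\|_{2,\pi^*}$ by the factor $\sqrt\gamma$, however far $Q$ is from $Q^*$.

*(II) The data as a bias.* Uniformly on $\Omega$, $\nabla F_N$ is within $O(N^{-1/2})$ of $\nabla F$.

*(III) One recursion.* The algorithm descends $R-H$ in $\theta$, while we track $R+H$. The resulting drift is a difference of squares, which the ascent step makes negative. The bias enters only through its square.

## 6 Counterexamples

Both examples have one action, linear classes, mini-batches of size one, and an initial point uniform in the unit disc. They satisfy Assumptions 5.1–5.3 of [S], including its Jacobian condition, and also (R1). They work for every $K$, $c_1$ and $c_2$. They play no part in the proof.

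### 6.1 Ascent must be fast enough

Take one state, $r=0$ and $\gamma>\frac12$, so that $Q^*=0$. Put $k=2\gamma-1$, $Q_\theta=\theta$ and $\xi_w=y=\sigma w$, where $\sigma^2=k/K$. Then
$$F_N=F=(1-\gamma)^2\theta^2-\gamma^2(\theta-y)^2,$$
and (R2) holds when $B_\xi\supseteq B_Q/\sigma$. In the coordinates $u=\theta-y$ and $y$, one iteration is the linear map
$$(u,y)\mapsto(u,y)+2\tau_t\big(-(1-\gamma)^2y,\;ku\big)+O(\tau_t^2)\,|(u,y)| .$$
The first-order term preserves $\mathcal E=ku^2+(1-\gamma)^2y^2$, so $\mathcal E_{t+1}=(1+O(\tau_t^2))\mathcal E_t$. Since $\sum\tau_t^2<\infty$, the iterates are uniformly bounded, and $\mathcal E_t$ has a positive limit unless some iterate is zero.

That exception has probability zero. The descent update $\theta\leftarrow(1+2k\tau_t)\theta-2\gamma^2\tau_ty$ is invertible. The ascent phase is
$$y_{t+1}=q_ty_t+(1-q_t)\theta_t,\qquad q_t=(1-2\sigma^2\tau_t)^K,$$
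which is singular for at most one $t$, and then has rank one.

If $\mathbb E\theta_t^2\to0$, the last display and $\sum\tau_t=\infty$ give $\mathbb Ey_t^2\to0$. Then $\mathbb E\mathcal E_t\to0$, a contradiction. So the value error does not tend to zero.

Here $\kappa\rho/\ell=(2\gamma-1)/\gamma^2$, which tends to 1 as $\gamma\to1$. The condition $\kappa\rho>\ell$ therefore cannot be relaxed by any universal constant factor.

### 6.2 The auxiliary class must be rich enough

Take two absorbing states $s=\pm1$, uniform $\nu_0$, $r(s)=s$ and $\gamma=\frac14$. Let $Q_\theta(s)=\theta s$ and $\xi_w=w$. Then $\theta^\star=\frac43$, and (R2) fails. The updates are
$$w\leftarrow w+2\tau_t(\theta s-w),\qquad\theta\leftarrow\theta+\tau_t\big(\tfrac32-\tfrac18sw-\theta\big).$$
Once $\tau_t\le\frac12$, every square $[-A,A]^2$ with $A\ge2$ is invariant. The iterates thus stay in one such square, independent of $N$ and $T$.

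Given the data and the past, a fresh sample $s$ has mean equal to the data average $\bar s$, and $\mathbb E|\bar s|\le N^{-1/2}$. Hence, for $\tau_t\le\frac12$,
$$|\mathbb E\theta_{t+1}-\tfrac32|\le(1-\tau_t)|\mathbb E\theta_t-\tfrac32|+\tau_tA/(8\sqrt N).$$
So $\mathbb E\hat\theta_T\to\frac32$ as $N,T\to\infty$, and the mean squared error has lower limit at least $\frac1{36}$.

## 7 Conclusion

The guarantee for `Off-GLADIUS` follows from a convexity inequality for the soft Bellman operator and one population recursion. The rate and the conversion constant of [S] are both recovered. We do not reproduce the particular constants that [S] imports for its residual bound. Our $1/N$ constant depends on $\Omega$ and its dimension, although, as the theorem requires, not on $N$ or $T$.

## A TECHNICAL PROOFS

Constants written $C$ or $O(\cdot)$ do not depend on $N$, $t$, $T$ or the data.

### A.1 PROOF OF THEOREM 5.5

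**Lemma A.1 (Global residual inequality).** *Let $Q$ be bounded, with $Q-Q^*\le M$ $d^{\pi^*}$-a.e. for some $M\ge0$. Then*
$$\|Q-Q^*\|_{2,\pi^*}\le\Lambda(M)\,\|b_Q\|_{2,\pi^*},\qquad\Lambda(M):=1+\frac{\sqrt\gamma\,e^M}{1-\sqrt\gamma}.$$

*Proof.* Write $u=Q-Q^*$, $h=\mathcal TQ-Q^*=u+b_Q$ and $\|\cdot\|=\|\cdot\|_{2,\pi^*}$. By the formula for $\pi^*$,
$$h(s,a)=\gamma\,\mathbb E_{s'}\log\mathbb E_{a'}\,e^{u(s',a')},\qquad s'\sim P(\cdot\mid s,a),\quad a'\sim\pi^*(\cdot\mid s').$$
Let $g(y)=\max\{e^y-1,-y\}\ge|y|$. This function is convex with $g(0)=0$, and $g(\log q)=\max\{q-1,-\log q\}$ is convex in $q>0$. Using these two facts in turn,
$$g(h(s,a))\le\gamma\,\mathbb E_{s'}\,g\big(\log\mathbb E_{a'}e^{u(s',a')}\big)\le\gamma\,\mathbb E_{s',a'}\,g(u(s',a')).$$
When $(s,a)\sim d^{\pi^*}$, the law of $(s',a')$ is $(1-\gamma)\sum_j\gamma^jd_{j+1}^{\pi^*}\le d^{\pi^*}/\gamma$. Squaring, applying Jensen's inequality and integrating therefore gives $\|g(h)\|\le\sqrt\gamma\,\|g(u)\|$.

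At every point $y\le M$, $g$ has a subgradient of absolute value at most $e^M$. Hence $g(u)\le g(h)+e^M|b_Q|$ a.e., and
$$\|g(h)\|\le\sqrt\gamma\,\|g(h)\|+\sqrt\gamma\,e^M\|b_Q\|.$$
Solve for the finite quantity $\|g(h)\|$ and use $|u|\le|b_Q|+g(h)$. □

**Lemma A.2 (Gradient bias).** *Under Assumption 5.3, $\varepsilon:=\sup_\Omega|\nabla F_N-\nabla F|$ satisfies $\mathbb E\varepsilon^2\le C/N$.*

*Proof.* Fix $p>\max\{d,2\}$. Morrey's inequality (Adams and Fournier, 2003, Theorem 4.12) states that every $C^1$ function $X$ on the convex body $\Omega\subset\mathbb R^d$ satisfies
$$\sup_\Omega|X|^p\le C_{\Omega,p}\int_\Omega\big(|X|^p+|\nabla X|^p\big)\,dx.$$
Apply it to each coordinate $X$ of $\nabla F_N-\nabla F$. For fixed $x$, the value $X(x)$ and its partial derivatives are averages of $N$ independent, centered, uniformly bounded variables. Their $p$-th absolute moments are $O(N^{-p/2})$, by integrating Hoeffding's tail bound. Taking expectations gives $\mathbb E\varepsilon^p=O(N^{-p/2})$, and $\mathbb E\varepsilon^2\le(\mathbb E\varepsilon^p)^{2/p}$. □

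**Lemma A.3 (One iteration).** *Under Assumptions 5.3 and 5.4, let $W=R+H$, $W_t=\mathbb EW(x_t)$ and $m=\min\{\mu,\kappa\rho-\ell\}>0$. There is a constant $C_0$ such that*
$$W_{t+1}\le(1-m\tau_t)W_t+C_0\tau_t/N+C_0\tau_t^2 .$$

*Proof.* *Step 1 (population drift).* Let $v=(-\nabla_\theta F,\;\kappa\nabla_wF)$. By (1), $v=(-\nabla R+\nabla_\theta H,\;-\kappa\nabla_wH)$, while $\nabla W=(\nabla R+\nabla_\theta H,\;\nabla_wH)$. So (2) and (3) give
$$\langle\nabla W,v\rangle=-|\nabla R|^2+|\nabla_\theta H|^2-\kappa|\nabla_wH|^2\le-2\mu R-2(\kappa\rho-\ell)H\le-2mW.$$
Also $|\nabla W|\le C\sqrt W$ by Cauchy–Schwarz, since $R$ and $H$ are mean squares of functions with bounded gradients.

*Step 2 (the actual update).* Let $\mathbb E_t$ denote expectation given the data and the run up to $x_t$. Each of the $K+1$ updates in iteration $t$ moves the parameters by $O(\tau_t)$. Given everything before it, each mini-batch gradient has mean $\nabla F_N$ at the current point, which is within $\varepsilon+O(\tau_t)$ of $\nabla F(x_t)$. Thus
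$$|x_{t+1}-x_t|=O(\tau_t),\qquad\mathbb E_t[x_{t+1}-x_t]=\tau_tv(x_t)+O(\tau_t\varepsilon+\tau_t^2).$$
Taylor's formula on the convex set $\Omega$ and Step 1 now give
$$\mathbb E_tW(x_{t+1})\le(1-2m\tau_t)W(x_t)+C\tau_t\,\varepsilon\sqrt{W(x_t)}+C\tau_t^2 .$$
Use $C\varepsilon\sqrt W\le mW+C^2\varepsilon^2/(4m)$, take expectations, and apply Lemma A.2. □

**Theorem A.4 ($Q^*$-estimation bound, formal).** *Suppose Assumptions 5.1–5.4 hold. Let $0<\beta\le1$ with $\beta<mc_1$, and put $M=B\operatorname{diam}(B_Q)$. There is a constant $A$ such that, for all $N,T\ge1$,*
$$\mathbb E\|Q_{\hat\theta_T}-Q^*\|_{2,\pi^*}^2\le C_\Pi\,\Lambda(M)^2\left(\frac A{(c_2+T)^\beta}+\frac{C_0}{mN}\right).$$
*If (R1)–(R3) hold in place of Assumption 5.4, the bound holds with $\beta=2\alpha$.*

*Proof.* Let $t_0\ge1$ be the first index with $m\tau_{t_0}\le1$, and set
$$A=\max\Big\{(c_2+t_0)\sup_\Omega W,\ \frac{C_0c_1^2}{mc_1-\beta}\Big\}.$$
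We claim that $W_t\le C_0/(mN)+A(c_2+t)^{-\beta}$. For $t\le t_0$ this holds by the choice of $A$. If it holds at some $t\ge t_0$, then with $n=c_2+t$, Lemma A.3 gives
$$W_{t+1}-\frac{C_0}{mN}\le\Big(1-\frac{mc_1}n\Big)\frac A{n^\beta}+\frac{C_0c_1^2}{n^{1+\beta}}\le\Big(1-\frac\beta n\Big)\frac A{n^\beta}\le\frac A{(n+1)^\beta}.$$
This proves the claim.

Assumptions 5.1 and 5.3 give $\|Q_\theta-Q^*\|_\infty\le M$ on $B_Q$. By Lemma A.1 and Assumption 5.2,
$$\|Q_\theta-Q^*\|_{2,\pi^*}^2\le C_\Pi\Lambda(M)^2R(\theta)\le C_\Pi\Lambda(M)^2\,W(\theta,w).$$
Evaluate at $x_{T+1}$ and take expectations.

Finally, under (R1)–(R3), Lemma A.5 gives Assumption 5.4 with $m\ge\min(\mu,\rho)$. Then $2\alpha\le1$ and $2\alpha\le\frac38mc_1<mc_1$. □

*Remark 1 (The conversion constant of [S]).* The factor $C_\Pi\Lambda(M)^2$ may be replaced by the constant
$$C_{\rm Bell}=\frac{C_\Pi}{(1-\sqrt\gamma e^\delta)^2}+\frac{D_Q}{\bar\varepsilon}$$
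of [S, Theorem A.7]. There $D_Q$ bounds the squared error on $B_Q$, $\sqrt\gamma e^\delta<1$, and $R(\theta)\le\bar\varepsilon$ implies $|Q_\theta-Q^*|\le\delta$ $d^{\pi^*}$-a.e. If $R(\theta)\le\bar\varepsilon$, apply Lemma A.1 with $\Lambda(\delta)\le(1-\sqrt\gamma e^\delta)^{-1}$. Otherwise the squared error is at most $D_Q\le D_QR(\theta)/\bar\varepsilon$.

### A.2 VERIFYING ASSUMPTION 5.4

**Lemma A.5 (The regime of [S]).** *Under Assumptions 5.1 and 5.3, (R1) and (R2) imply (3) and $\ell\le L^2/\rho$. Consequently (R3) implies $\kappa\rho-\ell\ge\rho$.*

*Proof.* By Lemma A.2, choose datasets satisfying (R1) along which $\varepsilon\to0$. Adding a constant to $F_N$ does not affect (R1), so we may assume that $F_N\to F$ uniformly as well. Then $F$ is $L$-smooth and $\rho$-strongly concave in $w$. By (R2), $\Phi_N\to R$ uniformly, so $\min\Phi_N\to\min R=0$.

The function $H(\theta,\cdot)$ is $\rho$-strongly convex, with minimum $0$ at some $w_\theta$. Hence
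$$\tfrac\rho2|w-w_\theta|^2\le H(\theta,w)\le\tfrac1{2\rho}|\nabla_wH(\theta,w)|^2,$$
which contains the second inequality in (3). By (2), $\nabla_\theta H(\theta,w_\theta)=0$. Smoothness of $F$ then gives $|\nabla_\theta H(\theta,w)|^2\le L^2|w-w_\theta|^2\le2(L^2/\rho)H(\theta,w)$.

Now fix an interior $\theta$ and a maximizer $w_N$ of $F_N(\theta,\cdot)$. Uniform convergence gives $w_N\to w_\theta$. The nonnegative function $\Phi_N-F_N(\cdot,w_N)$ vanishes at $\theta$, so
$$\nabla\Phi_N(\theta)=\nabla_\theta F_N(\theta,w_N)\to\nabla_\theta F(\theta,w_\theta)=\nabla R(\theta).$$
The PL inequality in (R1) passes to the limit, and extends to the boundary by continuity. □

The next lemma is an alternative to Lemma A.5 and is not needed for Theorem 5.5. Let $Z_\xi$ be the support of $d^{\pi_b}$. Let $Z_Q$ consist of $Z_\xi$ and all pairs $(s',a')$ with $s'$ a successor of $Z_\xi$. Let $J_Q$ and $J_\xi$ be the Jacobians of $Q_\theta$ on $Z_Q$ and of $\xi_w$ on $Z_\xi$. They can have full row rank only if these sets are finite.

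**Lemma A.6 (Jacobian conditioning).** *If $J_QJ_Q^\top\succeq\mu_QI$ and $J_\xi J_\xi^\top\succeq\mu_\xi I$ on $\Omega$, with $\mu_Q,\mu_\xi>0$, then (3) holds for some $\mu,\rho>0$.*

*Proof.* Let $D$ denote multiplication by $d^{\pi_b}$, and let $p_0$ be its smallest positive entry. Let $P_\theta$ be the transition matrix on $Z_Q$ under the softmax policy of $Q_\theta$, with the rows outside $Z_\xi$ set to zero. Then
$$\nabla R=-2J_Q^\top(I-\gamma P_\theta)^\top D\,b_{Q_\theta},\qquad\nabla_wH=2\gamma^2J_\xi^\top D(\xi_w-PV_\theta).$$
Since $P_\theta$ is substochastic, $\|(I-\gamma P_\theta)^\top y\|_1\ge(1-\gamma)\|y\|_1$. Therefore
$$|\nabla R|^2\ge\frac{4\mu_Q(1-\gamma)^2p_0}{|Z_Q|}\,R,\qquad|\nabla_wH|^2\ge4\gamma^2\mu_\xi p_0\,H.\qquad\square$$

## B Related Works

**From residual to value error.** The closest results to Lemma A.1 are [S, Lemma A.5] and the contraction theorem of van der Laan and Kallus (2025). Both use the $\sqrt\gamma$ occupancy-norm contraction of the linearized operator, and at a general fixed temperature both are local. The former is globalized by compactness and the latter by temperature annealing. We use the same occupancy inequality, but do not linearize. The exponential change of variables is familiar from Todorov (2006). We are not aware of an earlier use of a function such as $g$ to obtain a global bound. Uehara et al. (2023) prove $L^2$ rates for soft $Q$-functions under partial coverage, using a different, Lagrangian estimator.

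**Descent–ascent under PL conditions.** Yang et al. (2020) combine the primal and dual gaps into one potential. The equal weighting, and the cancellation in Step 1 of Lemma A.3, appear in the revised version of Kang and Jang (2025), which is the simplest earlier proof of the residual bound that we know. That analysis works on the empirical objective. It uses smoothness of the max-function and an error bound for the inner problem, assumes quadratic growth, and has a separate statistical step. On the population objective, (1) makes both gaps explicit mean squares, and the recursion needs none of these tools.

The PL geometry of soft BRM is due to Kang et al. (2025), and the computation in Lemma A.6 follows the tabular one of Lee and Yang (2026). Mourrat (2026) and Ha (2026) show that descent–ascent can fail in general PL games without time-scale separation. Section 6.1 exhibits this failure within BRM.

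**Sampling error.** Combining uniform convergence of gradients with a population PL inequality is an established method (Foster et al., 2018; Xu and Zeevi, 2020), applied to minimax problems by Zhu et al. (2024). Our handling of the bias is the usual one for biased stochastic gradients (Ajalloeian and Stich, 2020). Bounding a random field by Sobolev embedding is standard in parametric statistics (see Yoshida, 2011). The induction in Theorem A.4 is a form of the lemma of Chung (1954).
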